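# KURTOSIS CORRECTION AND MINIMAX BOUNDS FOR LARGE COVARIANCE MATRICES OF CENTERED GAUSSIAN LONG MEMORY DATA

Claude

*Autonomous unpublished manuscript*

We study spectral norm estimation of an unstructured $p\times p$ covariance matrix of bounded norm from $n$ centered, identically distributed, jointly Gaussian vectors whose cross-covariances at lag $h$ have norm $O(h^{-\alpha})$. The dependence is otherwise unknown and need not be stationary or separable. For $1/3\le\alpha<1$, fixed $\eta>0$ and $\log n\le p\le n^{\max(\alpha,1/2)-\eta}$, the minimax rate is shown to be
$$\sqrt{p/n}+\min\{pn^{-\alpha},\,p^{1/2}n^{-1/4}\},$$
and consistency is impossible when $p\ge n^{\max(\alpha,1/2)+\eta}$. The rate is attained by subtracting from the sample covariance matrix a matrix square root computed from its empirical fourth cumulants. For every $\alpha<1/2$, this correction is consistent in polynomially larger dimensions than the sample covariance matrix. For $\alpha<1/3$ our upper and lower bounds do not match in general. Under stationarity, the largest estimable dimension is $n^{\min(2\alpha,1)}$ up to logarithmic factors, for all $0<\alpha<1$.

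*Keywords and phrases:* Large covariance matrix, long memory, minimax rate, spectral norm, kurtosis matrix, nonstationarity.

## 1. Introduction

Let $X_1,\dots,X_n$ be jointly Gaussian $p$-vectors observed over time, each with mean zero and covariance matrix $\Sigma$, where $\|\Sigma\|\le1$. The usual estimator of $\Sigma$ is
$$S=\frac1n\sum_{t=1}^nX_tX_t^T .$$
For independent observations, $S$ attains the optimal spectral norm rate $\sqrt{p/n}$ when $p\le n$ [see Koltchinskii and Lounici (2017) for sharp bounds on its error]. This fact also underlies regularized estimation. For example, the optimal rate for bandable matrices is obtained by applying it to diagonal blocks [Cai, Zhang and Zhou (2010)].

Regularized versions of $S$ for weakly dependent data were studied by Chen, Xu and Wu (2013) and Bhattacharjee and Bose (2014). Motivated by resting-state fMRI, Shu and Nan (2014) allowed the dependence to decay like $|t-s|^{-\alpha}$ for any $\alpha>0$, without requiring stationarity or a common autocorrelation function. The published version, Shu and Nan (2019), has sharper rates for sparse matrices and proves their optimality when they coincide with the i.i.d. rates. Zhai, Kolar and Wu (2026) treat entrywise inference under long memory.

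Spectral norm bounds for $S$ under dependence were given by Cui, Zhang and Liu (2018), Han and Li (2020) and Nakakita, Alquier and Imaizumi (2022). Long memory creates spurious large eigenvalues of $S$. Tian and Yao (2020) remove them by whitening when the data are stationary and separable with a regular spectral density. These results leave open how well any estimator can do when only the decay of the dependence is known.

We answer this question for $1/3\le\alpha<1$. Define
$$T=S^2-\frac1{2n}\sum_{t=1}^n\big(|X_t|^2-\operatorname{tr}S\big)X_tX_t^T,\qquad \hat\Sigma_\tau=S-(T-\tau^2I)_+^{1/2},\tag{1}$$
where $\tau\ge0$, and the positive part and square root act on eigenvalues. The matrix $-2T$ is a partial trace of the empirical fourth cumulant tensor. Its standardized form is the kurtosis matrix of Cardoso (1989) and Móri, Rohatgi and Székely (1993). Its population value is zero for Gaussian data. Our starting point is that *$T$ estimates the square of the realized error $S-\Sigma$*. The large eigenvalues of that error are all positive, so a square root recovers them.

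The table shows the critical exponent, that is, the supremum of those $\gamma$ for which uniformly consistent estimation is possible with $p\asymp n^\gamma$. It refers to the centered Gaussian model of Subsection 2.2.

| Decay exponent | Using $S$ | Best estimator | Best estimator, stationary data |
|---|---|---|---|
| $0<\alpha<1/3$ | $\alpha$ | between $3\alpha/2$ and $\min(2\alpha,1/2)$ | $2\alpha$ |
| $1/3\le\alpha\le1/2$ | $\alpha$ | $1/2$ | $2\alpha$ |
| $1/2\le\alpha<1$ | $\alpha$ | $\alpha$ | $1$ |

Thus $S$ has the best exponent exactly when $\alpha\ge1/2$, and lengthening the memory from $\alpha=1/2$ to $\alpha=1/3$ does not reduce the best exponent. We do not determine that exponent for nonstationary data with $\alpha<1/3$. The analysis of (1) also needs the mean to be known.

Section 2 describes the dependence models, Section 3 states the results, and Section 4 gives the proofs.

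## 2. Temporal dependence

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\otimes$ for the Kronecker product, and $\preceq$ for the semidefinite order. Constants $c,C>0$ do not depend on $n$ or $p$ and may change between occurrences. Unless stated otherwise, $n$ is large and
$$\log n\le p\le n .$$
The minimax risk of a class $\mathcal P$ of laws is
$$\mathcal R(\mathcal P)=\inf_{\hat\Sigma}\sup_{\mathcal P}\mathbb E\|\hat\Sigma-\Sigma\| .$$
In bounds on expected error, the eigenvalues of $\hat\Sigma_\tau$ are clipped to $[0,1]$. This at most doubles the error and bounds it by $1$.

### 2.1. A general model for temporal dependence

Let $\Gamma_{ts}=\operatorname{Cov}(X_t,X_s)$, so that $\Gamma_{tt}=\Sigma$, and put
$$\nu_j=\max_t\frac1n\sum_{s=1}^n\|\Gamma_{ts}\|^j,\qquad j=1,2,3,4 .$$
By Hölder's inequality, $\nu_j^{1/j}$ is nondecreasing in $j$ and $\nu_2^2\le\nu_1\nu_3\le\nu_4$. A standard argument, recalled in Section 4, gives
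$$\mathbb E\|S-\Sigma\|\le C\big(\sqrt{p\nu_2}+p\nu_1\big).\tag{2}$$
Let $\mathcal A(N_1,N_3)$ be the class of centered Gaussian laws with $\|\Sigma\|\le1$, $\nu_1\le1/N_1$ and $\nu_3\le1/N_3$.

### 2.2. Long memory temporal dependence

Fix $C_0>0$ and $0<\alpha<1$. Let $\mathcal B(\alpha)$ be the class of centered Gaussian laws with
$$\Gamma_{tt}=\Sigma,\qquad \|\Sigma\|\le1,\qquad \|\Gamma_{ts}\|\le C_0|t-s|^{-\alpha}\quad(t\ne s).$$
Its stationary subclass $\mathcal B_{\rm st}(\alpha)$ consists of the laws for which $\Gamma_{ts}$, $1\le t,s\le n$, depends only on $t-s$. On $\mathcal B(\alpha)$,
$$\nu_j\le C(n^{-j\alpha}+n^{-1})\ \text{ if }j\alpha\ne1,\qquad \nu_j\le Cn^{-1}\log n\ \text{ if }j\alpha=1 .\tag{3}$$

The term $p\nu_1$ in (2) cannot be removed. Take $\delta=C_0n^{-\alpha}$, independent $N(0,I)$ vectors $\xi,Z_1,\dots,Z_n$, and
$$X_t=\sqrt{1-\delta}\,Z_t+(-1)^t\sqrt\delta\,\xi .$$
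This law is in $\mathcal B_{\rm st}(\alpha)$. Evaluating $S-I$ in the direction of $\xi$ gives $\mathbb E\|S-I\|\ge\delta(p-1)$. Hence $S$ has critical exponent $\alpha$ on both classes.

### 2.3. Comparison to existing models

Shu and Nan (2014) assume that $\Gamma_{ts}$ is the entrywise product of $\Sigma$ with a matrix whose entries are $O(|t-s|^{-\alpha})$. After centering and rescaling, such a law lies in $\mathcal B(\alpha)$ if the absolute row sums of $\Sigma$ are bounded, as they are in their bandable class. It also lies in $\mathcal B(\alpha)$ if $\|\Sigma\|$ is bounded and the law is *separable*, meaning $\Gamma_{ts}=\phi_{ts}\Sigma$ with scalars $\phi_{ts}$, as in Zhou (2014).

All our lower bounds use separable laws, so those for $\mathcal B(\alpha)$ apply to the Shu–Nan model with unstructured $\Sigma$. Our upper bounds allow different coordinates to have different temporal dependence.

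## 3. Main results

Subsections 3.1 and 3.2 give upper and lower bounds for general dependence. Subsection 3.3 specializes them to long memory.

### 3.1. Kurtosis correction for general dependence

**Theorem 1 (Kurtosis correction).** *Suppose $X_1,\dots,X_n$ are centered and jointly Gaussian with common covariance $\Sigma$, and $\log n\le p\le n$. Let $D\ge1$, $0<\eta\le1$, and let $\varepsilon>0$ satisfy*
$$\varepsilon\ge\eta^{-1/2}p^{1/2}(\nu_4+n^\eta\nu_1\nu_3)^{1/4}+(p\log n)^{2/3}\nu_3^{1/3}.\tag{4}$$
*There is a constant $C$, depending only on $D$, such that with probability at least $1-Cn^{-D}$,*
$$\|\hat\Sigma_\tau-\Sigma\|\le\tau+C\varepsilon\quad\text{for all }\tau\ge0,$$
$$\|\hat\Sigma_\tau-\Sigma\|\le3\|S-\Sigma\|\quad\text{for all }\tau\ge C\varepsilon .$$

The choice $\tau=0$ needs no knowledge of the dependence. Computing (1) takes $O(np^2)$ operations and one eigendecomposition.

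### 3.2. Lower bounds for general dependence

Let $\mathcal S(\rho)$ be the class of centered separable Gaussian laws with $I/27\preceq\Sigma\preceq I$, $\phi_{tt}=1$ and $|\phi_{ts}|\le\rho$ for $t\neq s$.

**Theorem 2 (Lower bound).** *There are absolute constants $c,p_0>0$ such that, for $p_0\le p\le n$, $\rho>0$ and every integer $2\le m\le\sqrt p/4$,*
$$\mathcal R(\mathcal S(\rho))\ge c\min\Big\{\frac{p\rho}{m},\ p^{1/2}n^{-1/4},\ (p/n)^{1/(2m)}\Big\}.$$

The two theorems determine the largest estimable dimension for the general model up to a logarithmic factor.

**Corollary 1.** *Suppose $1\le N_1\le N_3\le n/4$ and $N_3\to\infty$. Then $\mathcal R(\mathcal A(N_1,N_3))\to0$ if $p=o(\max\{N_1,\sqrt{N_3}/\log n\})$. The risk stays bounded away from zero if $p\ge\max\{N_1\log n,\sqrt{N_3}\}$.*

### 3.3. Main results for long memory dependence

**Theorem 3 (Long memory).**

(i) *Let $1/3\le\alpha<1$ and $\eta>0$ be fixed. If $\log n\le p\le n^{\max(\alpha,1/2)-\eta}$, then*
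$$\mathcal R(\mathcal B(\alpha))\asymp r_n:=\sqrt{p/n}+\min\{pn^{-\alpha},\,p^{1/2}n^{-1/4}\}.\tag{5}$$
*The rate is attained by $\hat\Sigma_\tau$ with*
$$\tau=K\big(p^{1/2}n^{-1/4}+p^{2/3}n^{-1/3}\log n\big),$$
*where $K$ is a large constant that depends on $C_0$ but not on $\alpha$.*

(ii) *Let $0<\alpha<1/3$ and $D\ge1$. Uniformly on $\mathcal B(\alpha)$, with probability at least $1-Cn^{-D}$,*
$$\|\hat\Sigma_0-\Sigma\|\le C\big\{p^{1/2}n^{-1/4}+(p\log n)^{2/3}n^{-\alpha}\big\}.$$

(iii) *Let $0<\alpha<1$. If $p\ge\max\{n^\alpha\log n,\,n^{1/2}\}$, then $\mathcal R(\mathcal B(\alpha))\ge c$. This includes $p>n$.*

**Corollary 2.** *Under the conditions of Theorem 3(i), restrict $\mathcal B(\alpha)$ to $\Sigma\succeq I/27$. Then $r_n$ is also the minimax spectral norm rate for the correlation matrix and for $\Sigma^{-1}$.*

Applied to diagonal blocks, the correction improves on banding, even when $p$ is much larger than $n$.

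**Corollary 3 (Bandable matrices).** *Let $0<\alpha\le1/4$, $\beta>0$ and $1\le p\le n^D$. Consider the laws in $\mathcal B(\alpha)$ with $\max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le C_1k^{-\beta}$ for all $k\ge1$. There is an estimator $\tilde\Sigma$, depending on $\alpha$ and $\beta$, such that uniformly on this class*
$$\|\tilde\Sigma-\Sigma\|=O_P\Big(\big(n^{-3\alpha}\log^2n\big)^{\beta/(3\beta+2)}\Big).$$

**Remark 1.** Apart from logarithms, the banding argument of Shu and Nan (2014) gives the rate $n^{-\alpha\beta/(3\beta+3)}$. With the entrywise bound of Shu and Nan (2019) it gives $n^{-\alpha\beta/(\beta+1)}$. For known mean, Corollary 3 is polynomially faster than both. We do not claim that it is optimal.

The next result shows that the obstruction in Theorem 3(iii) comes from nonstationarity when $\alpha>1/4$.

**Theorem 4 (Stationary data).** *Let $0<\alpha<1$ and $N=n^{\min(2\alpha,1)}$. Then*
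$$c\min\Big\{1,\sqrt{\frac p{N\log n}}\Big\}\le\mathcal R(\mathcal B_{\rm st}(\alpha))\le C\sqrt{\frac pN}\,\log n .$$
*The upper bound remains valid if the observations have an unknown common mean.*

The estimator used for Theorem 4 is not computationally efficient. The table in Section 1 follows from Subsection 2.2 and Theorems 3 and 4.

**Remark 2.** The centered sample covariance matrix also satisfies (2), since $\mathbb E|\bar X-\mathbb E\bar X|^2\le p\nu_1$. Hence (5) holds with unknown mean when $\alpha\ge1/2$. For $\alpha<1/2$, subtracting $\bar X$ can make the marginal covariances unequal, and our proof does not cover that case.

**Remark 3.** The two versions of the Shu–Nan paper report autocorrelation envelopes with $\alpha=0.25$ and $\alpha=0.30$ for their fMRI data. At these values, Theorem 3(ii) raises the estimable dimension in the centered model from $n^\alpha$ to $n^{3\alpha/2}$, up to a logarithm. We leave open whether this is best possible on $\mathcal B(\alpha)$. By Corollary 1, the exponent cannot be improved using only the bounds on $\nu_1$ and $\nu_3$.

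## 4. Proofs

We use four standard facts. For the first two see Laurent and Massart (2000) and Vershynin (2018).

**(F1)** If $g$ is standard Gaussian and $Q$ is symmetric, then with probability at least $1-2e^{-x}$,
$$|g^TQg-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt x+\|Q\|x).$$
If $Q\succeq0$, then $g^TQg\ge\operatorname{tr}Q-2\|Q\|_F\sqrt x$ with probability at least $1-e^{-x}$.

**(F2)** There is a set $\mathcal N$ of at most $9^p$ unit vectors such that $\|A\|\le2\max_{u,v\in\mathcal N}|u^TAv|$ for every $p\times p$ matrix $A$. For symmetric $A$ one may take $u=v$.

**(F3)** A symmetric block matrix $(J_{ts})$ has norm at most $\max_t\sum_s\|J_{ts}\|$. If $(J_{ts})$ and $(J'_{ts})$ are positive semidefinite, so is $(J_{ts}\otimes J'_{ts})$, which is a principal submatrix of their Kronecker product.

**(F4)** For $N$ i.i.d. $N(0,\Sigma)$ vectors, the minimax risk over $I/2\preceq\Sigma\preceq I$ is at least $c\min\{1,\sqrt{p/N}\}$. This is Fano's lemma applied to rank-one perturbations of $I/2$.

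Write $X_t=B_tg$ with $g\sim N(0,I_{np})$, so that $B_tB_s^T=\Gamma_{ts}$. Put
$$E=S-\Sigma,\qquad P_t=B_t^TB_t,\qquad \bar P=\frac1n\sum_tP_t,\qquad d_t=|X_t|^2-\operatorname{tr}\Sigma,$$
and $c_{ts}=\operatorname{tr}(P_tP_s)=\|\Gamma_{ts}\|_F^2\le p\|\Gamma_{ts}\|^2$. For a unit vector $v$, the variable $v^TEv$ is a centered quadratic form with $\|Q\|_F^2\le\nu_2$ and $\|Q\|\le\nu_1$. Thus (F1) and (F2) give (2).

Four lemmas precede the proofs of the theorems. The first is a noncommutative Khintchine inequality that loses no logarithm when its two variance parameters are polynomially far apart. Its proof uses complex Gaussian moments, in the spirit of Haagerup and Thorbjørnsen (1999).

**Lemma 1.** *Let $Y=\sum_ig_iA_i$, where the $g_i$ are i.i.d. $N(0,1)$ and the real matrices $A_i$ have $N$ columns. Put $\sigma_1^2=\|\sum A_i^TA_i\|$ and $\sigma_2^2=\|\sum A_iA_i^T\|$. For any integer $q\ge\max(2,\log N)$ and $0<\theta\le1$,*
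$$(\mathbb E\|Y\|^{2q})^{1/q}\le C\theta^{-1}\max\{\sigma_1^2,\,e^{\theta q}\sigma_2^2\}.$$

*Proof.* Taking real parts shows that we may replace the $g_i$ by standard complex Gaussians, at the cost of a constant. Let $m_q=\mathbb E\operatorname{tr}(Y^*Y)^q$. Gaussian integration by parts gives
$$m_q=\sum_{a+b=q-1}\mathbb E\sum_i\operatorname{tr}\big\{A_i^T(YY^*)^aA_i(Y^*Y)^b\big\}.$$
Let $(x_j,u_j)$ and $(y_k,v_k)$ be complete orthonormal eigensystems of $YY^*$ and $Y^*Y$, and put $w_{jk}=\sum_i|u_j^*A_iv_k|^2$. Then $\sum_jw_{jk}\le\sigma_1^2$ and $\sum_kw_{jk}\le\sigma_2^2$. By Hölder's inequality, the sum over $i$ satisfies
$$\sum_{j,k}w_{jk}x_j^ay_k^b\le\sigma_2^{2a/(q-1)}\sigma_1^{2b/(q-1)}\operatorname{tr}(Y^*Y)^{q-1}.$$
With $s^2=\max\{\sigma_1^2,e^{\theta q}\sigma_2^2\}$, we obtain
$$m_q\le s^2m_{q-1}\sum_{a\ge0}e^{-\theta a}\le2\theta^{-1}s^2m_{q-1}.$$
Since $m_{q-1}\le N^{1/q}m_q^{1-1/q}$ and $N^{1/q}\le e$, the result follows. ∎

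For a family $U=(U_1,\dots,U_n)$ of matrices of equal size, define
$$[U]_0=\tfrac1n\|(U_tU_s^T)\|,\qquad[U]_1=\tfrac1n\|(\Gamma_{ts}\otimes U_tU_s^T)\|,\qquad[U]_2=\tfrac1n\|(c_{ts}U_tU_s^T)\|,$$
where the block matrices are indexed by $t,s$. These quantities do not change if every $U_t$ is tensored with an identity matrix. By stacking the matrices, we have
$$[U]_0=\Big\|\frac1n\sum_tU_t^TU_t\Big\|,\qquad\Big\|\frac1n\sum_tU_t^TV_t\Big\|^2\le[U]_0[V]_0 .\tag{6}$$

The next lemma iterates Lemma 1, following Haagerup and Pisier (1993).

**Lemma 2.** *Let $Z=n^{-1}\sum_td_tU_t^TV_t$, where $U_t,V_t$ are deterministic and $V_t$ has $N$ columns. For any integer $q\ge\max\{2,\log(Nnp)\}$ and $0<\theta\le1$,*
$$(\mathbb E\|Z\|^{2q})^{1/q}\le C\theta^{-2}\max_{j=0,1,2}e^{j\theta q}[U]_{2-j}[V]_j .$$

*Proof.* Put $A_t=n^{-1}U_t^TV_t$ and $A_{ij}=\sum_t(P_t)_{ij}A_t$, so that $A_{ij}=A_{ji}$. If $g'$ is an independent copy of $g$, then
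$$Z=\mathbb E\Big[\sum_{i,j}(g_i-g_i')(g_j+g_j')A_{ij}\,\Big|\,g\Big].$$
The vectors $g-g'$ and $g+g'$ are independent. By Jensen's inequality, it therefore suffices to bound $\sum_{i,j}g_ig_j'A_{ij}$.

Apply Lemma 1 given $g'$. Its parameters $\sigma_1$ and $\sigma_2$ are the norms of the block column and the block row with $i$th block $\sum_jg_j'A_{ij}$. Both are Gaussian series in $g'$ with at most $Nnp$ columns. Applying Lemma 1 to each gives the bound
$$C\theta^{-2}\max\Big\{\Big\|\sum_{t,s}c_{ts}A_t^TA_s\Big\|,\ e^{\theta q}\Big\|\sum_tP_t\otimes A_t\Big\|^2,\ e^{2\theta q}\Big\|\sum_{t,s}c_{ts}A_tA_s^T\Big\|\Big\}.$$
The first sum equals $n^{-2}\sum_{t,s}V_t^T(c_{ts}U_tU_s^T)V_s$ and has norm at most $[U]_2[V]_0$. In the same way, the third has norm at most $[U]_0[V]_2$. The second equals $n^{-1}\sum_t(B_t\otimes U_t)^T(B_t\otimes V_t)$, and by (6) its squared norm is at most $[U]_1[V]_1$. ∎

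The third lemma is the main estimate. It bounds a fourth order fluctuation relative to $E$, so the fluctuation may be large in directions where $E$ is large.

**Lemma 3.** *Assume the conditions of Theorem 1. Let $(d_t')$ be a copy of $(d_t)$ that is independent of $g$, and put*
$$W=\frac1n\sum_td_t'(X_tX_t^T-\Sigma).$$
*There are constants $C,K_1,K_2>0$, depending only on $D$, such that with probability at least $1-Cn^{-D}$,*
$$\pm W\preceq K_1\varepsilon E+K_2\varepsilon^2I .$$

*Proof.* Call an event *likely* if it has probability at least $1-Cn^{-D}$. Put $L=\log n$, $\nu=\nu_3^{1/3}$ and $\kappa=\varepsilon/p$. Then
$$\nu_1\le\nu,\qquad\nu_2\le\nu^2,\qquad p^2L^2\nu^3\le\varepsilon^3 .\tag{7}$$

*Step 1: a splitting of the data.* Let $\Pi$ project onto the eigenspaces of $\bar P$ with eigenvalues above $\kappa$, and let $\Pi^\perp=I-\Pi$. Write $X_t=h_t+Y_t$ with $h_t=B_t\Pi g$ and $Y_t=B_t\Pi^\perp g$. The families $h$ and $Y$ are independent. Since $\Pi\preceq\bar P/\kappa$, the matrix $\Sigma_t=\operatorname{Var}(h_t)$ satisfies
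$$\|\Sigma_t\|\le\frac1{n\kappa}\Big\|\sum_s\Gamma_{ts}\Gamma_{st}\Big\|\le\frac{\nu^2}\kappa\le\varepsilon .\tag{8}$$
Define
$$F=\varepsilon I+\frac1n\sum_th_th_t^T,\qquad\tilde h_t=F^{-1/2}h_t,\qquad U_t=\big[\,\kappa^{-1/2}B_t\Pi^\perp,\ \ I_p\otimes\tilde h_t^T\,\big].$$
Each $U_t$ has $p$ rows, and
$$U_tU_s^T=\kappa^{-1}B_t\Pi^\perp B_s^T+\tilde h_t^T\tilde h_s\,I .$$
Each of the two summands contributes at most $1$ to $[U]_0$, so $[U]_0\le2$.

Let $e_{ts}=h_t^Th_s-\mathbb Eh_t^Th_s$. Apply (F1) to $|h_t\pm h_s|^2$ and use (8) and $p\ge L$. It is likely that
$$\max_{t,s}|e_{ts}|\le C\sqrt{pL}\,\nu^2/\kappa\le C\varepsilon\nu/\kappa .$$
As $n\times n$ matrices, $(\tilde h_t^T\tilde h_s)\preceq\varepsilon^{-1}(h_t^Th_s)$ and $(\mathbb Eh_t^Th_s)\preceq(\operatorname{tr}\Gamma_{ts})$. Hence $(U_tU_s^T)\preceq(J_{ts})$, where
$$J_{ts}=\kappa^{-1}\Gamma_{ts}+\varepsilon^{-1}(\operatorname{tr}\Gamma_{ts}+e_{ts})I .$$
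On the preceding event, $\|J_{ts}\|\le\kappa^{-1}(2\|\Gamma_{ts}\|+C\nu)$. By both parts of (F3), on a likely event determined by $h$,
$$[U]_0\le2,\qquad[U]_1\le C\nu^2/\kappa,\qquad[U]_2\le Cp\nu^3/\kappa .\tag{9}$$

*Step 2: the weights.* For $w\in\mathbb R^n$, put
$$\sigma_w=\Big\|\frac1n\sum_tw_tB_t^T\otimes B_t^T\Big\|,\qquad\beta_w=\Big\|\frac1n\sum_tw_tU_t^T\otimes U_t\Big\| .$$
Note that $U_t^T\otimes U_t=(U_t\otimes I_p)^T(I_p\otimes U_t)$. For the constant weights $w=\mathbf 1$, (6) gives $\sigma_{\mathbf 1}\le\nu$ and $\beta_{\mathbf 1}\le2$.

For $w=d'$, we apply Lemma 2 three times, conditionally on $h$, with $q=\lceil(D+6)L\rceil$. All the matrices $V_t$ below have at most $2n^3$ columns, so this $q$ is admissible. Markov's inequality turns each moment bound into a likely event.

First take the families $B_t\otimes B_t$ and $I_{p^2}$, with $\theta=\eta L/(2q)$. The three products in Lemma 2 are at most $p\nu_4$, $\nu_3\nu_1$ and $p\nu_2^2$. By (4),
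$$\sqrt p\,\sigma_{d'}\le C\eta^{-1}p(\nu_4+n^\eta\nu_1\nu_3)^{1/2}\le C\varepsilon^2 .\tag{10}$$
Next take $U_t\otimes I_p$ and $I_p\otimes U_t$, with $\theta=1/q$. By (9) and (7),
$$\beta_{d'}^2\le CL^2\big(p\nu^3/\kappa+\nu^4/\kappa^2\big)\le C\varepsilon^2 .\tag{11}$$
Finally take $I_p$ and $\Sigma_t$, with $\theta=1/q$. By (8) and (7),
$$\Big\|\frac1n\sum_td_t'\Sigma_t\Big\|\le CL\sqrt p\,\nu^3/\kappa\le C\varepsilon^2 .\tag{12}$$

*Step 3: the remaining randomness.* For $w\in\{\mathbf 1,d'\}$, put
$$G_1=\frac1n\sum_tw_t\tilde h_t\tilde h_t^T,\qquad G_2=\frac1n\sum_tw_t\tilde h_tY_t^T,\qquad G_3=\frac1n\sum_tw_t\big(Y_tY_t^T-\operatorname{Var}Y_t\big).$$
For all unit vectors $v,v',x,x'$, the definition of $\beta_w$ gives
$$\Big|\frac1n\sum_tw_t(v^TU_tx)(v'^TU_tx')\Big|\le\beta_w .\tag{13}$$
If $x=(x_1,0)$, then $v^TU_tx=\kappa^{-1/2}v^TB_t\Pi^\perp x_1$. If $x=(0,v\otimes u)$, then $v^TU_tx=u^T\tilde h_t$. Condition on $h$ and $d'$, and let $u,v$ be unit vectors. Then (13) and the definition of $\sigma_w$ show that:

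- $\|G_1\|\le\beta_w$;
- $u^TG_2v$ is centered Gaussian with variance at most $\kappa\beta_w^2$;
- $v^TG_3v$ is a centered quadratic form with $\|Q\|\le\kappa\beta_w$ and $\|Q\|_F\le\sigma_w$.

By (F1), (F2), $p\ge L$ and $p\kappa=\varepsilon$, it is likely that
$$\|G_2\|\le C\sqrt\varepsilon\,\beta_w,\qquad\|G_3\|\le C(\sqrt p\,\sigma_w+\varepsilon\beta_w).\tag{14}$$

*Step 4: conclusion.* We have
$$\frac1n\sum_tw_t(X_tX_t^T-\Sigma)=F^{1/2}G_1F^{1/2}+F^{1/2}G_2+G_2^TF^{1/2}+G_3-\frac1n\sum_tw_t\Sigma_t ,$$
and for every $a>0$,
$$\pm(F^{1/2}G_2+G_2^TF^{1/2})\preceq aF+a^{-1}\|G_2\|^2I .$$
For $w=\mathbf 1$, the first term equals $F-\varepsilon I$. Taking $a=1/2$ and using (8) and (14) gives $E\succeq F/2-C\varepsilon I$. For $w=d'$, take $a=\varepsilon$. Then (10)–(12), (14) and $F\succeq\varepsilon I$ give $\pm W\preceq C\varepsilon F$. These two inequalities prove the lemma. ∎

For the lower bound, let $\pi_m$ be the $m$-point Gauss quadrature rule for $N(0,1)$, where $m\ge2$. It is a symmetric probability law supported in $[-2\sqrt m,2\sqrt m]$. Its moments of order below $2m$ are Gaussian. By the quadrature remainder formula, none of its even moments exceeds the Gaussian one. This law was used to imitate a Gaussian by Wu and Verdú (2010) and Diakonikolas, Kane and Stewart (2017). Here we must also control a change of variance in all $p$ coordinates, which is forced by the requirement of equal marginals.

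**Lemma 4.** *Let $0<\Delta\le c_0$, with $c_0$ a small absolute constant, and let $\delta=\Delta/p$ and $2\le m\le\sqrt p/4$. Fix $\xi\in\mathbb R^p$ with $p/2\le|\xi|^2\le2p$. Let $Q_\xi$ be the law of $\sqrt{1-\delta\zeta^2}\,Z+\sqrt\delta\,\zeta\xi$, where $\zeta\sim\pi_m$ and $Z\sim N(0,I)$ are independent. Then*
$$\chi^2\big(Q_\xi\,\big\|\,N(0,(1-\delta)I+\delta\xi\xi^T)\big)\le C\Delta^4/p+2(6\Delta)^{2m}.$$

*Proof.* Rotate $\xi$ to the first axis and standardize the reference law. Put $\sigma^2=1-\delta+\delta|\xi|^2\ge1$. Given $\zeta$, the coordinates are independent. The first is $N(a\zeta,1-b)$ and the others are $N(0,1+s)$, where
$$a^2=\frac{\delta|\xi|^2}{\sigma^2},\qquad b=a^2+\frac{\delta(\zeta^2-1)}{\sigma^2},\qquad s=\frac{\delta(1-\zeta^2)}{1-\delta}.$$
Since $\zeta^2\le\sqrt p$, we have $a^2,b\in[0,3\Delta]$ and $ps^2\le1/2$.

Let $\psi_k(x,b)=\mathbb E(x+i\sqrt b\,G)^k$ with $G\sim N(0,1)$. This is the mean of the $k$th monic Hermite polynomial $H_k$ under $N(x,1-b)$, and $\partial_b\psi_k=-\binom k2\psi_{k-2}$. Comparison of even moments gives
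$$\mathbb E\sup_{0\le b'\le3\Delta}\psi_k(a\zeta,b')^2\le(3\Delta)^k\,\mathbb E(\zeta^2+G^2)^k\le(6\Delta)^kk! .\tag{15}$$

Relative to $N(0,1)$, the likelihood ratios of $N(0,1+s)$ and $N(0,1+s')$ have inner product $(1-ss')^{-1/2}$. Write $(1-x)^{-(p-1)/2}=\sum_j\ell_jx^j$, where $0\le \ell_j\le p^j$. Parseval's identity in the first coordinate yields
$$1+\chi^2=\sum_{j,k\ge0}\frac{\ell_j}{k!}\Big(\mathbb E\big[s^j\psi_k(a\zeta,b)\big]\Big)^2 .$$
The expansion converges absolutely by (15) and $ps^2\le1/2$. By the Cauchy–Schwarz inequality, its $(j,k)$ term is at most $p^j(6\Delta)^k\,\mathbb Es^{2j}$.

The terms with $j\ge2$ therefore sum to at most $Cp^2\mathbb Es^4\le C\Delta^4/p^2$.

For $j=1$, the terms $k=0,1$ vanish. The others sum to at most $Cp\delta^2\Delta^2=C\Delta^4/p$.

For $j=0$, the term $k=0$ equals $1$, the terms $k=1,2,3$ vanish, and those with $k\ge2m$ sum to at most $2(6\Delta)^{2m}$. If $4\le k<2m$, then $\mathbb E\psi_k(a\zeta,a^2)=a^k\mathbb EH_k(\zeta)=0$. The mean value theorem in $b$, the bound $\mathbb E(b-a^2)^2\le2\delta^2$ and (15) show that the $(0,k)$ term is at most $k^2\delta^2(6\Delta)^{k-2}$. These terms sum to at most $C\Delta^4/p^2$. ∎

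**Proof of Theorem 1.** Define
$$M=\frac1n\sum_td_t(X_tX_t^T-\Sigma)-2(\Sigma S+S\Sigma-\Sigma^2).$$
Since $|X_t|^2-\operatorname{tr}S=d_t-\operatorname{tr}E$ and $n^{-1}\sum_td_t=\operatorname{tr}E$, expanding (1) gives the exact identity
$$T=E^2+\tfrac12(\operatorname{tr}E)E-\tfrac12M .\tag{16}$$

We first transfer Lemma 3 to $M$. Let $X'$ be an independent copy of the sample and put $X_t^\pm=(X_t\pm X_t')/\sqrt2$. Then $X^+$ and $X^-$ are independent copies of $X$. Let $E^+$ be the error matrix computed from $X^+$, and let
$$W^+=\frac1n\sum_t\big(|X_t^-|^2-\operatorname{tr}\Sigma\big)\big(X_t^+X_t^{+T}-\Sigma\big).$$
Expand the products and average over $X'$, using $\mathbb E[d_t(X_tX_t^T-\Sigma)]=2\Sigma^2$. This gives
$$\mathbb E[W^+\mid X]=M/4,\qquad\mathbb E[E^+\mid X]=E/2 .\tag{17}$$
The Gaussian moment formula also gives
$$\mathbb E\|W^+\|_F^2\le4p^3\nu_4\le4p\varepsilon^4,\qquad\mathbb E\|E^+\|_F^2\le2p^2\nu_2\le2p\varepsilon^2 .$$
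Apply Lemma 3 with $2D+1$ in place of $D$, and use the Cauchy–Schwarz inequality on its exceptional event. Since $p\le n$,
$$\mathbb E\big[\lambda_{\max}(\pm W^+-K_1\varepsilon E^+-K_2\varepsilon^2I)\big]_+\le C\varepsilon^2n^{-D}.$$
The function $[\lambda_{\max}(\cdot)]_+$ is convex. By (17), Jensen's inequality and Markov's inequality, with probability at least $1-Cn^{-D}$,
$$\pm M\preceq2K_1\varepsilon E+4(K_2+1)\varepsilon^2I .\tag{18}$$

Moreover, $\operatorname{tr}E=g^T\bar Pg-\operatorname{tr}\bar P$, where $\|\bar P\|_F^2\le p\nu_2$ and $\|\bar P\|\le\nu_1$. By (F1) and (7), we may assume that $|\operatorname{tr}E|\le C\varepsilon$ on the same event.

Adding the two inequalities in (18) gives $E\succeq-K_3\varepsilon I$ for a constant $K_3$. Hence $\pm E\preceq E+2K_3\varepsilon I$, and (16) gives
$$\pm(T-E^2)\preceq C\varepsilon(E+2K_3\varepsilon I).$$
Thus, for $s=C\varepsilon$ with $C$ large enough, we have $E\succeq-sI$ and $\pm(T-E^2)\preceq2sE+s^2I$. Equivalently,
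$$(E-sI)^2-2s^2I\preceq T\preceq(E+sI)^2 .\tag{19}$$

Let $T_\tau=(T-\tau^2I)_+$. Since $T\succeq-2s^2I$, we have $T-\tau^2I\preceq T_\tau\preceq T+2s^2I$. Therefore
$$T_\tau\preceq(E+sI)^2+2s^2I,\qquad(E-sI)^2\preceq T_\tau+(\tau^2+2s^2)I .$$
The square root is operator monotone, and $(A+a^2I)^{1/2}\preceq A^{1/2}+aI$ for $A\succeq0$ and $a\ge0$. It follows that
$$E-(\tau+3s)I\preceq T_\tau^{1/2}\preceq E+3sI .$$
As $\hat\Sigma_\tau-\Sigma=E-T_\tau^{1/2}$, this is the first assertion.

If $\tau\ge\sqrt2\,s$, then (19) gives $T\preceq(2\|E\|^2+\tau^2)I$. Hence $\|T_\tau^{1/2}\|\le\sqrt2\,\|E\|$, which gives the second assertion. ∎

**Proof of Theorem 2.** Let $\Delta$ be $c_0$ times the minimum in the statement, with $c_0$ small, and let $\delta=\Delta/p$. Then $\Delta\le c_0$. Independently draw $\zeta_1,\dots,\zeta_n$ from $\pi_m$, and $\Sigma$ from the Wishart law with $4p$ degrees of freedom and mean $I$. Let
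$$X_t=\Sigma^{1/2}\Big(\sqrt{1-\delta\zeta_t^2}\,Z_t+\sqrt\delta\,\zeta_t\xi\Big),$$
where $\xi,Z_1,\dots,Z_n$ are further independent $N(0,I)$ vectors.

Given the parameter $(\Sigma,\zeta)$, the sample is centered, Gaussian and separable. It has $\phi_{tt}=1$ and $|\phi_{ts}|=\delta|\zeta_t\zeta_s|\le4m\delta\le\rho$ for $t\ne s$. If $I/9\preceq\Sigma\preceq3I$, dividing the data by $\sqrt3$ gives a law in $\mathcal S(\rho)$. It suffices to bound the risk before this rescaling.

Given $(\Sigma,\xi)$ instead, the $X_t$ are i.i.d. with covariance
$$V=(1-\delta)\Sigma+\delta\omega\omega^T,\qquad\omega=\Sigma^{1/2}\xi .$$
We show that $\Sigma$ is hard to estimate even when $V$ is revealed. Write $V^{-1/2}\omega=ru$ with $r>0$ and $|u|=1$. Then
$$r^2=\frac{|\xi|^2}{1-\delta+\delta|\xi|^2},\qquad\Sigma=\Sigma_u:=\frac1{1-\delta}V^{1/2}(I-\delta r^2uu^T)V^{1/2}.\tag{20}$$
The event
$$\mathcal G=\{p/2\le|\xi|^2\le2p,\ \ I/6\preceq V\preceq5I/2\}$$
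is determined by $(V,r)$. For small $c_0$, it implies $p/3\le r^2\le3p$ and $I/9\preceq\Sigma\preceq3I$. The extreme eigenvalues of $\Sigma$ converge in probability to $1/4$ and $9/4$ as $p\to\infty$ [Bai and Yin (1993)]. Thus $\mathbb P(\mathcal G)\ge0.9$ for $p\ge p_0$ and small $c_0$.

The density of $(\Sigma,\omega)$ is proportional to
$$(\det\Sigma)^{(3p-2)/2}\exp\{-2p\operatorname{tr}\Sigma-|\xi|^2/2\}.$$
The change of variables to $(V,ru)$ has range $\{V\succ0,\ \delta r^2<1\}$ and a Jacobian that depends only on $V$. By (20), $\det\Sigma$ and $|\xi|$ do not depend on $u$. Hence the density of $u$ given $(V,r)$, relative to the uniform law on the sphere, is proportional to
$$\exp\{2p\delta r^2\,u^TVu/(1-\delta)\}.$$
On $\mathcal G$ the exponent lies in $[0,16c_0p]$, so this density is at most $e^{16c_0p}$.

On $\mathcal G$, (20) also gives
$$\|\Sigma_u-\Sigma_{u'}\|\ge\frac\Delta{18}\sqrt{1-(u^Tu')^2}.$$
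For a fixed matrix $A$, any two points of $\{u:\|A-\Sigma_u\|<\Delta/72\}$ therefore satisfy $|u^Tu'|>\sqrt3/2$. This set lies in two spherical caps, whose total uniform measure is at most $2e^{-3p/8}$.

Fix an estimator $\hat\Sigma$ and let $\mathcal H=\mathcal G\cap\{\|\hat\Sigma-\Sigma\|<\Delta/72\}$. Let $\mathbb Q$ keep the law of $(\Sigma,\xi)$ but make the $X_t$ conditionally i.i.d. $N(0,V)$. Under $\mathbb Q$, the sample is independent of $u$ given $(V,r)$. Hence
$$\mathbb Q(\mathcal H)\le2e^{-3p/8+16c_0p}.$$
By Lemma 4 and the choice of $\Delta$, for small $c_0$,
$$\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\mathbf 1_{\mathcal G}\Big]\le\exp\big\{Cn\Delta^4/p+2n(6\Delta)^{2m}\big\}\le e^{p/8}.$$
The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal H)\le0.1$ for $p\ge p_0$. So with probability at least $0.8$ the parameter is admissible and the error is at least $\Delta/72$. Some admissible parameter therefore has risk at least $\Delta/90$. ∎

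**Proof of Corollary 1.** Since $\|\Gamma_{ts}\|\le1$, we have $\nu_2\le\nu_1$ and $\nu_4\le\nu_3$. For the upper bound, use (2) when $N_1$ is the larger term in the maximum. Otherwise use Theorem 1 with $\eta=1/\log n$ and $\tau=0$.

For the lower bound, let $N=\lceil4N_3\rceil$ and $\rho=\frac12\min\{N_1^{-1},N_3^{-1/3}\}$. Take a sample of length $N$ from $\mathcal S(\rho)$, and repeat each vector at most $2n/N$ times to fill $n$ positions. The resulting law has $\nu_j\le2/N+\rho^j$, so it lies in $\mathcal A(N_1,N_3)$. If $p\le N$, apply Theorem 2 with sample size $N$ and $m=\lceil\log N\rceil$; all three terms in the minimum are bounded below. If $p>N$, apply (F4). ∎

**Proof of Theorem 3.** (i) We have $\mathcal B(\alpha)\subset\mathcal B(1/3)$. On the latter class, (3) gives
$$\nu_4\le C/n,\qquad\nu_3\le Cn^{-1}\log n,\qquad\nu_1\nu_3\le Cn^{-4/3}\log n .$$
Apply Theorem 1 with $D=1$ and with the exponent in (4) equal to $1/4$. For large $K$, the risk of $\hat\Sigma_\tau$ is at most
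$$C\min\{\tau,\,\mathbb E\|S-\Sigma\|\}+C/n .$$
By (2), (3) and $p\ge\log n$,
$$\mathbb E\|S-\Sigma\|\le C\big(\sqrt{p/n}+pn^{-\alpha}\big).$$
If $\alpha\le1/2$, then $p\le n^{1/2-\eta}$ implies $\tau\le Cp^{1/2}n^{-1/4}$. If $\alpha>1/2$, then $p\le n^\alpha$ implies $pn^{-\alpha}\le p^{1/2}n^{-1/4}$. In both cases the risk is $O(r_n)$.

For the lower bound, note that $\mathcal S(C_0n^{-\alpha})\subset\mathcal B(\alpha)$. Take $m=\lceil1/\eta\rceil+1$ in Theorem 2. Then
$$(p/n)^{1/(2m)}\ge n^{-\eta/2}\ge\min\{pn^{-\alpha},p^{1/2}n^{-1/4}\}.$$
This gives the second term of $r_n$, and (F4) gives the first.

(ii) Apply Theorem 1 with $\tau=0$ and use (3). For $1/4<\alpha<1/3$, take $\eta=4\alpha-1$. For $\alpha\le1/4$, take $\eta=1/\log n$. In the latter case, since $p\ge\log n$, the first term of (4) is at most
$$C(p\log n)^{1/2}(\log n)^{1/4}n^{-\alpha}\le C(p\log n)^{2/3}n^{-\alpha}.$$

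(iii) For $p\le n$, apply Theorem 2 with $\rho=C_0n^{-\alpha}$ and $m=\lceil\log n\rceil$. For $p>n$, apply (F4). ∎

**Proof of Corollary 2.** The lower bounds used in Theorem 3(i) involve only matrices with $I/27\preceq\Sigma\preceq I$. On this set, inversion is bi-Lipschitz and the map from $\Sigma$ to its correlation matrix $R$ is Lipschitz. After clipping the eigenvalues of estimators to the known ranges, this proves everything except the lower bound for $R$.

Given an estimator $\hat R$, clip its eigenvalues to $[0,27]$. Rescale it to an estimator of $\Sigma$ using the diagonal entries of $S$, clipped to $[1/27,1]$. By (F1) and $\nu_1\le\sqrt{\nu_2}$, the resulting risk is at most
$$C\,\mathbb E\|\hat R-R\|+C\sqrt{\nu_2}\log p .$$
By (3), $\sqrt{p\nu_2}\le Cr_n$, so the last term is $o(r_n)$. The lower bound for $\Sigma$ therefore implies the one for $R$. ∎

**Proof of Corollary 3.** We assemble blocks in the manner of Cai, Zhang and Zhou (2010). Let $k=\lceil(n^{3\alpha}/\log^2n)^{1/(3\beta+2)}\rceil$. After adding zero coordinates if necessary, divide the coordinates into consecutive blocks $I_1,\dots,I_J$ of size $k$, with $J\ge2$. Let $\hat\Sigma_0[I]$ be the estimator (1) computed from the coordinates in $I$ and extended by zeros. Set
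$$\tilde\Sigma=\sum_{j<J}\hat\Sigma_0[I_j\cup I_{j+1}]-\sum_{1<j<J}\hat\Sigma_0[I_j].$$
The same combination of submatrices of $\Sigma$ retains exactly the entries in equal or adjacent blocks. It therefore differs from $\Sigma$ by at most $C_1k^{-\beta}$ in norm. The remaining error is a sum of three block diagonal matrices. By Theorem 3(ii) with $D+1$ in place of $D$ and a union bound, its norm is $O_P((k\log n)^{2/3}n^{-\alpha})$. The choice of $k$ balances the two terms. ∎

**Proof of Theorem 4.** For the upper bound we discard the strongest frequencies separately in each direction. This is a frequency domain analogue of the trimming used for heavy-tailed i.i.d. data by Oliveira and Rico (2022).

For $J\subset\{0,\dots,2n-1\}$ with $|J|=p$, let $\Pi_J$ project $\mathbb R^n$ onto the span of the constant vector and the vectors $(\cos(\pi jt/n))_t$ and $(\sin(\pi jt/n))_t$, $j\in J$. For $v\in\mathcal N$, put $y=(v^TX_t)_{t\le n}$ and
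$$\hat s(v)=\frac1n\min_J|(I-\Pi_J)y|^2 .$$
This statistic is unaffected by a common mean. The covariance matrix of $y$ is $A=(a(t-s))$, where $a(0)=v^T\Sigma v$ and $\sum_{|h|<n}a(h)^2\le2n\nu_2$. In particular, $\|A\|_F\le n\sqrt{2\nu_2}$.

Let $f_j=\sum_{|h|<n}a(h)\cos(\pi jh/n)$ and $A_j=(2n)^{-1}\big(\cos(\pi j(t-s)/n)\big)_{t,s}$. Fourier inversion and Parseval's identity give
$$A=\sum_jf_jA_j,\qquad A_j\succeq0,\qquad\sum_jA_j=I,\qquad\sum_jf_j^2\le4n^2\nu_2 .$$
Let $J_0$ index the $p$ largest values of $|f_j|$. The projection $I-\Pi_{J_0}$ annihilates $A_j$ for $j\in J_0$, so
$$\|(I-\Pi_{J_0})A(I-\Pi_{J_0})\|\le2n\sqrt{\nu_2/p}.$$
By (F1), $\hat s(v)\le a(0)+C\sqrt{p\nu_2}$ with probability at least $1-2e^{-4p}$.

For every $J$ we have $\operatorname{tr}(A\Pi_J)\le\sqrt{2p+1}\,\|A\|_F$. The one-sided part of (F1) and a union bound over at most $(2n)^p$ sets give $\hat s(v)\ge a(0)-C\sqrt{p\nu_2\log n}$ with probability at least $1-e^{-4p}$.

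Let $\hat\Sigma$ minimize $\max_{v\in\mathcal N}|\hat s(v)-v^T\hat\Sigma v|$ subject to $0\preceq\hat\Sigma\preceq I$. By (F2), its risk is at most $C\sqrt{p\nu_2\log n}+3e^{-p}$. Since $\nu_2\le CN^{-1}\log n$ and $p\ge\log n$, the upper bound follows.

For $\alpha\ge1/2$, the lower bound follows from (F4). For $\alpha<1/2$, let $k=\lceil2C_0^{-2}n^{2\alpha}\log(2n)\rceil$. Hoeffding's inequality for independent uniform frequencies shows that there exist $\omega_1,\dots,\omega_k$ with
$$\Big|\frac1k\sum_{j=1}^k\cos(\omega_jh)\Big|\le C_0n^{-\alpha},\qquad1\le h<n .$$
Given i.i.d. $N(0,\Sigma)$ vectors $Z_j,Z_j'$, set
$$X_t=k^{-1/2}\sum_{j=1}^k\big\{Z_j\cos(\omega_jt)+Z_j'\sin(\omega_jt)\big\}.$$
This sample has a separable law in $\mathcal B_{\rm st}(\alpha)$, and it is a known function of $2k$ i.i.d. observations. Applying (F4) completes the proof. ∎
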